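\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Exact finite-state simulation in two sweeps]{Exact Finite-State Simulation of Weakly Mixing Markov Random Fields in Two Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a strictly positive, finite-range Markov random field with exponential weak mixing on the cube $\{0,\dots,n-1\}^d$, $d\ge2$, can be simulated exactly by two raster sweeps of the cube of side $2n$. The first sweep draws a hidden Markov mesh. The second is deterministic and runs backwards. Each site reads only adjacent sites and holds one of $K$ states. The number $K$ depends on the dimension, the number of visible states, the range and the mixing constants, but not on $n$. The field may be inhomogeneous, and ferromagnetic Ising and Potts models with free boundary are covered at every temperature above the critical one. It follows that each such field is a marginal of a directed graphical model on the original cube with nearest-neighbor edges and a bounded number of hidden bits per site. In contrast, one raster sweep of the original cube can require exponentially many states. The transition probabilities are site-dependent real numbers. They can be computed in polynomial time up to an inverse-polynomial error in the simulated law.
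\end{abstract}

\maketitle

\section{Introduction}

Markov random fields are standard models in image analysis, spatial statistics and statistical mechanics, and most of their uses require simulation; see \cite{Winkler}. A field is specified by undirected interactions, which give no order in which to generate the sites. The Gibbs sampler therefore sweeps the lattice repeatedly, and its output is in general correct only in the limit.

Directed models do not have this difficulty. In a Markov mesh \cite{AHK,Pickard}, each site is drawn once, given a few earlier neighbors. Wu, Kouritzin and Newton \cite{WKN} construct sequential fields of this kind with prescribed marginals and nearby covariances, and propose them as a replacement for the Gibbs sampler. Their work raises a basic question. Can a \emph{given} Markov random field, such as the Ising model, be generated exactly in a fixed number of sweeps, with a fixed amount of local information at each site?

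The known methods give up one of these requirements. Exact recursions \cite{RP} and exact multiscale tree models \cite{LKWT} use a number of states that is exponential in $n^{d-1}$ on a cube of side $n$. The reduced mesh models of \cite{Goutsias,TA} are approximations. So are the circuits of \cite{BK}, whose gates grow with the size of the system. Perfect samplers and finitary codings \cite{PW,FGY,AJ,Spinka} are exact, but the work done for a site is random and has no fixed bound.

In this paper we answer the question positively for strictly positive, finite-range fields with exponential weak mixing (Proposition \ref{prop:main}). Two sweeps suffice if they may cover a cube of twice the side. On the original cube $2^{d+1}$ sweeps suffice. In both cases the number of hidden states does not depend on $n$. Hidden variables thus allow local directed models to express all of these undirected ones. To our knowledge, this was not known even for the planar Ising model at arbitrarily high finite temperature.

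The main obstacle is exactness at long distances. Correlations at every scale must be produced by rare corrections, and the corrections of all scales must share one bounded memory. We group the terms of the high-temperature expansion into multiscale islands, and insert constants that make each group average to zero. We then write the density in terms of corrections that each exchange two independent samples on a random set. The exchanges that take place are disjoint, so the same two samples serve every scale.

Several ingredients have earlier sources. The islands adapt the sparsity method of G\'acs \cite{Gacs}; see also \cite{DRS}. The constants play the role of counterterms in renormalization. Exchanging two samples on a cluster is the device behind disagreement percolation \cite{vdB}. The passage from weak mixing to weak coupling is in the spirit of the block expansions of \cite{OP} and uses ratio mixing \cite{Alexander}.

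Section \ref{sec:notation} gives the definitions and the main result, and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:appl} treats Potts models and image restoration. Section \ref{sec:constraints} proves a lower bound for one sweep and discusses the computation of the transition probabilities. The main proofs are in Section \ref{sec:appendix}, the Appendix.

\section{Notation and Background}\label{sec:notation}

Fix $d\ge2$. The set of \textbf{sites} is $S=\{0,\dots,n-1\}^d$, and the \textbf{space of states} $\mathbf X$ has $q$ elements. Distances are taken in the maximum norm. For $A\subseteq S$, let $A^{+t}$ be the set of sites of $S$ within distance $t$ of $A$.

\begin{defn}
A probability measure $\Pi$ on $\mathbf X^S$ is a \textbf{random field of range $r$} if $\Pi(x)\propto\prod_{s\in S}\psi_s(x)$, where each $\psi_s$ is strictly positive and depends only on the sites within distance $r$ of $s$.
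\end{defn}

By the Hammersley--Clifford theorem, every strictly positive Markov random field whose neighbors are within distance $r$ has this form.

\begin{defn}
The field $\Pi$ is \textbf{weakly mixing} with constants $\gamma,\alpha>0$ if, for all $D\subseteq\Lambda\subsetneq S$ and all configurations $\xi,\xi'$ on $S\setminus\Lambda$,
\begin{equation}\label{eq:wm}
\bigl\|\Pi(X_D\in\cdot\mid\xi)-\Pi(X_D\in\cdot\mid\xi')\bigr\|_{TV}
\le\gamma|D|\,e^{-\alpha\dist(D,S\setminus\Lambda)}.
\end{equation}
\end{defn}

\begin{defn}\label{def:scheme}
Let $\hat S=\{0,\dots,2n-1\}^d$. A \textbf{two-sweep scheme with $K$ states} has variables $U_s,V_s\in\{1,\dots,K\}$, $s\in\hat S$, which are generated as follows.
\begin{enumerate}
\item In increasing lexicographic order, draw $U_s$ from a probability mass function $p_s(\cdot\mid U_{s-e_1},\dots,U_{s-e_d})$.
\item In decreasing order, set $V_s=f_s(U_s,V_{s+e_1},\dots,V_{s+e_d})$.
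\end{enumerate}
Arguments outside $\hat S$ are omitted. The output is $X_s=h_s(V_s)$, $s\in S$. The functions $f_s,h_s$ are deterministic.
\end{defn}

\begin{prop}\label{prop:main}
For all $d\ge2$, $q$, $r$, $\gamma$ and $\alpha$ there is a $K$ with the following property. For every $n$, each random field of range $r$ on $S$ with $q$ states that satisfies \eqref{eq:wm} is exactly the law of the output of a two-sweep scheme with $K$ states.
\end{prop}

\begin{cor}
Under the same assumptions, $\Pi$ can be simulated exactly by $2^{d+1}$ raster sweeps of $S$, each starting from a corner and writing one $K$-valued variable per site. Each variable is generated from at most $d+1$ earlier ones, at the same or adjacent sites.
\end{cor}

\begin{proof}
Split $\hat S$ into $2^d$ cubes of side $n$. Each sweep in Definition \ref{def:scheme} can be performed cube by cube. Fold the cubes onto $S$ by replacing each coordinate $t\ge n$ with $2n-1-t$.
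\end{proof}

We first simulate fields of a special kind. The constant $\epsilon>0$ below depends only on $d$ and is fixed in \eqref{eq:eps}.

\begin{defn}
A field on a cube is \textbf{weakly coupled} if its law is proportional to $\prod_s\pi_s(x_s)\prod_s\psi_s(x)$, where the $\pi_s$ are probability mass functions on a finite set, each $\psi_s>0$ depends only on the sites within distance $1$ of $s$, and $\max\psi_s\le(1+\epsilon)\min\psi_s$.
\end{defn}

\begin{lem}\label{lem:reduce}
Under the assumptions of Proposition \ref{prop:main} there are $L$ and $q'$, depending only on $d,q,r,\gamma,\alpha$, with the following property. Partition $\mathbb Z^d$ into cubes of side $L$. There is a weakly coupled field $Z$ with $q'$ states, indexed by the cubes that meet $S$, and a field $X$ with law $\Pi$, such that each $X_s$ is a function of the values of $Z$ at the cube containing $s$ and the cubes touching it.
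\end{lem}

\section{Algorithm for Simulating Weakly Coupled Fields}\label{sec:alg}

Consider a weakly coupled field. After adding independent sites, we may assume that its cube is $\{0,\dots,10^\ell-1\}^d$. Write $\E$ for expectation under $\pi=\prod_s\pi_s$.

A \textbf{cell of level $j$}, $0\le j\le\ell$, is a subcube $10^jz+\{0,\dots,10^j-1\}^d$. Cells of level $0$ are sites. The \textbf{parent} of a cell is the cell of the next level that contains it. Distances between cells always refer to cells of one level and are measured between their indices $z$. We use two elementary facts:
\begin{equation}\label{eq:cells}
\begin{aligned}
&\text{cells within distance $10t$ have parents within distance $t$;}\\
&\text{cells at distance at least $2$ have children more than $10$ apart.}
\end{aligned}
\end{equation}

For a set $\kappa$ of cells, let $\kappa_j$ be its part of level $j$. Define the \textbf{occupied} cells $O_j=O_j(\kappa)$ recursively, starting from $O_0=\kappa_0$.
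\begin{enumerate}
\item A cell of $O_j$ is an \textbf{end} if no other cell of $O_j$ is within distance $3$. Otherwise it is a \textbf{survivor}.
\item Go through the residue classes of the indices modulo $7$ in a fixed order. \textbf{Promote} each survivor in the current class unless a cell within distance $6$ has already been promoted.
\item Let $O_{j+1}$ consist of $\kappa_{j+1}$ and the parents of the promoted cells.
\end{enumerate}
Promoted cells are more than $6$ apart, and each survivor is within distance $6$ of one. There are no survivors at level $\ell$. Let $O(\kappa)$ and $I(\kappa)$ be the sets of occupied cells and of ends, over all levels.

\begin{defn}
An \textbf{island} is a set of cells with exactly one end. Let $\Gamma,\Gamma'$ be islands whose ends $F,F'$ have levels $k\ge j$. They are \textbf{compatible} if $\dist(F',O_j(\Gamma))>3$.
\end{defn}

If $\Gamma$ is an island whose end $F$ has level $k$, then $O_k(\Gamma)=\{F\}$ and no higher cell is occupied. Note that compatibility depends on the lower island only through its end.

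\begin{lem}\label{lem:islands}
Every set of cells is, in exactly one way, a union of pairwise compatible islands. In any union of pairwise compatible islands, the occupied cells, ends and survivors are the disjoint unions of those of the islands. There is an $M=M(d)$ such that at most $M^m$ islands with $m$ cells have a given end.
\end{lem}

Put $\lambda=2^{4+10^d}$ and $B=2^{2\cdot7^d+1}\lambda^{3^d}$. Fix $\epsilon>0$ such that
\begin{equation}\label{eq:eps}
\epsilon\le B^{-2},\qquad \sum_{m\ge2}mM^m\epsilon^{m-1}\le\frac18 .
\end{equation}
We give each cell $C$ a weight $a_C$, and set $w(\kappa,x)=\prod_{C\in\kappa}a_C(x)$. For a site, $a_s=\psi_s/\E\psi_s-1$. For a cell $F$ of positive level, $a_F$ is the constant
\begin{equation}\label{eq:counter}
a_F=-\frac{b_F}{1+b_F},\qquad
b_F=\sum_{\Gamma:\ I(\Gamma)=\{F\},\ F\notin\Gamma}\E w(\Gamma,\cdot).
\end{equation}
The sum involves only cells of lower level, so this is a recursive definition.

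\begin{lem}\label{lem:zero}
For every cell $F$, we have $|a_F|\le\epsilon$ and $\sum_{\Gamma:\,I(\Gamma)=\{F\}}\E w(\Gamma,\cdot)=0$.
\end{lem}

\begin{proof}
Both claims are clear for sites. Each island in \eqref{eq:counter} has at least two cells. By induction on the level, $|b_F|\le\sum_{m\ge2}(M\epsilon)^m\le\epsilon/2$, so $|a_F|\le\epsilon$. The islands with end $F$ are those in \eqref{eq:counter}, their unions with $\{F\}$, and $\{F\}$ itself. Their total is $b_F+a_Fb_F+a_F=0$.
\end{proof}

For each pair of distinct cells within distance $3$, toss a fair coin to choose a winner. A cell is \textbf{available} if it wins all its tosses. Let $\cA$ be the set of available cells, and let $p_C\ge2^{-7^d}$ be the probability that $C\in\cA$. Available cells of one level are more than $3$ apart. Put
\[
\tilde w(\kappa,x)=w(\kappa,x)\prod_{C\in I(\kappa)}p_C^{-1}.
\]

\begin{defn}\label{def:exchange}
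Fix $\cA$, and let $F$ be a cell of level $k$. An \textbf{exchange} with \textbf{root} $F$ is a pair $E=(\kappa,\kappa')$ of sets of cells of level at most $k$ such that
\begin{enumerate}
\item $O_k(\kappa)=\{F\}$ and $O_k(\kappa')=\emptyset$;
\item every end of $\kappa$ or $\kappa'$ is available, and every such end other than $F$ is within distance $3$ of a survivor of $\kappa$ or $\kappa'$.
\end{enumerate}
Let $T(E)$ consist of the cells within distance $1$ of $O(\kappa)\cup O(\kappa')$, and let $T_j(E)$ be its part of level $j$. Let $Y(E)$ consist of $F$ and the available cells within distance $3$ of a survivor of $\kappa$ or $\kappa'$. Put
\[
W_E(x,y)=\tilde w(\kappa,x)\,\tilde w(\kappa',y).
\]
\end{defn}

The function $W_E$ depends only on the sites in $T_0(E)$, and all ends of $\kappa$ and $\kappa'$ lie in $Y(E)$. Below level $k$, each cell of $T(E)\cup Y(E)$ is within distance $1+3+6$ of a promoted cell. By \eqref{eq:cells},
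\begin{equation}\label{eq:parent}
\text{a cell of $T(E)\cup Y(E)$ of level less than $k$ has its parent in $T(E)$.}
\end{equation}

The \textbf{code} of $E$ assigns to each $C\in T(E)$ one of $\lambda$ labels. The label lists the children of $C$ that lie in $T(E)$. It also has four bits, which record whether $C$ belongs to $\kappa$, $\kappa'$, $O(\kappa)$ and $O(\kappa')$. By \eqref{eq:parent}, one recovers $E$ by reading its code downwards from the cells within distance $1$ of the root.

The algorithm is as follows.
\begin{enumerate}
\item Draw two independent configurations $x,y$ from $\pi$.
\item Toss the coins that define $\cA$.
\item Give each cell an independent uniform label and an independent fair on/off switch. Call an exchange $E$ \textbf{realized} if the labels on $T(E)$ equal its code, the switch at its root is on, and all other switches in $Y(E)$ are off. Given $\cA$, this has probability $\rho(E)=\lambda^{-|T(E)|}2^{-|Y(E)|}$.
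\item Accept each realized exchange $E$ independently with probability
\begin{equation}\label{eq:accept}
\frac12+\frac{W_E(y,x)}{\rho(E)} .
\end{equation}
\item Output $y_s$ if $s\in T_0(E)$ for some accepted $E$. Otherwise output $x_s$.
\end{enumerate}

\begin{prop}\label{prop:law}
For a weakly coupled field, the numbers \eqref{eq:accept} lie in $[0,1]$, and the output of the algorithm has exactly the law of the field.
\end{prop}

In the Appendix we prove this proposition and show that Steps 1--4 fit into the forward sweep and Step 5 into the backward sweep.

\section{Summary of Applications}\label{sec:appl}

\subsection{Potts models}
Consider the ferromagnetic $q$-state Potts model on $S$ with free boundary and no external field. Let its nearest-neighbor couplings lie in $[0,\beta]$, where $\beta<\beta_c(q,d)$. By the Edwards--Sokal coupling, the left side of \eqref{eq:wm} is at most the wired random-cluster probability that $D$ is connected to $S\setminus\Lambda$; see the proof of \cite[Corollary 1.5]{Spinka}. By \cite{DRT}, the probability that the center of a wired cube of radius $t$ is connected to its boundary decays exponentially in $t$ when $\beta<\beta_c$. Monotonicity in the domain and in the couplings then gives \eqref{eq:wm}. Hence Proposition \ref{prop:main} applies, with $K$ depending only on $d,q,\beta$.

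\subsection{Image restoration}
Give a binary image a ferromagnetic Ising prior with $\beta<\beta_c$, and observe it through independent noise with positive likelihoods. The posterior is an Ising model in a site-dependent external field. Ding, Song and Sun \cite{DSS} proved that the difference between the magnetizations under plus and minus boundary conditions is largest at zero field. The monotone coupling of these two measures therefore gives \eqref{eq:wm}, with constants that do not depend on the field. Every such posterior has an exact two-sweep scheme. Its transition probabilities depend on the observed image, but its number of states depends only on $d$ and $\beta$.

\section{Algorithm Properties and Constraints}\label{sec:constraints}

We first show that the backward sweep cannot be omitted.

\begin{prop}
Let $d=2$, $n=2m$ and $\beta>0$. There is a zero-field Ising model on $S$, with nearest-neighbor couplings in $\{0,\beta\}$, for which the following holds. Suppose that $K$-valued variables $U_s$ are drawn row by row from the origin, each given earlier variables within distance $b$. If the model is the law of $(h_s(U_s))_{s\in S}$, then $K\ge2^{m/b}$.
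\end{prop}

\begin{proof}
For $1\le i\le m$, take the lattice path formed by straight segments joining
\[
(m-i,0),\quad(m-i,i-1),\quad(m+i-1,i-1),\quad(m+i-1,0).
\]
These paths are disjoint. Put coupling $\beta$ on their edges and $0$ elsewhere. The first row then consists of $m$ independent pairs of correlated spins, with one spin of each pair in each half of the row. The matrix of joint probabilities of the two halves therefore has rank $2^m$. On the other hand, the halves are conditionally independent given the last $b$ variables $U_s$ of the left half. So the rank is at most $K^b$.
\end{proof}

For $\beta<\beta_c$, these models satisfy the assumptions of Proposition \ref{prop:main} uniformly in $n$.

Next we consider the cost of finding a scheme. Once it is known, each sample takes exactly $2(2n)^d$ local steps. We do not claim that the constants \eqref{eq:counter} can be computed efficiently and exactly, since together they determine a partition function. They can, however, be approximated without changing $K$.

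\begin{prop}
Fix $d,q,r,\gamma,\alpha$. Given the factors $\psi_s$ of a field as in Proposition \ref{prop:main} and $0<\delta<1/2$, one can find, in $(n/\delta)^{O(1)}$ arithmetic operations, a two-sweep scheme with the same $K$ whose output is within total variation distance $\delta$ of $\Pi$.
\end{prop}

\begin{proof}
We refer to the construction in the Appendix. Apart from the constants $a_F$, each of its tables is computed in a bounded number of operations. Truncate \eqref{eq:counter} to islands with at most $m_0=O(\log(1/\eta))$ cells, so that the omitted terms total at most $\eta/8$. The remaining islands can be listed from their descriptions in the proof of Lemma \ref{lem:islands}, and their expectations computed, in $e^{O(m_0)}$ operations. The approximate weights are still bounded by $\epsilon$.

If the weights of lower level have errors at most $\eta$, then \eqref{eq:eps} shows that $b_F$ has error at most $\eta/4$. So $a_F$ has error at most $\eta$. These errors change the law of the random data at each of the $O(n^d)$ cells by $O(\eta)$. Take $\eta$ to be a small multiple of $\delta n^{-d}$.
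\end{proof}

\begin{rem}
The order-invariant construction in \cite[Section 5]{WKN} does not in general give a Markov field for the original neighborhoods. For fair signs on the path $1$--$2$--$3$, it gives the law $(1+\beta x_1x_2+\beta x_2x_3)/8$. For $0<|\beta|<1/2$, the conditional law of $X_1$ given $(X_2,X_3)$ depends on $X_3$.
\end{rem}

\begin{rem}
Two questions remain open. We do not know whether one sweep suffices if it may start far outside $S$. We also do not know whether a homogeneous field admits a scheme with homogeneous transition probabilities.
\end{rem}

\section{The Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:islands}]
We use the following additivity property. Suppose that $O_j$ is divided into parts that are more than $3$ apart, and that survivors in different parts are more than $6$ apart. Then the ends, survivors and promoted cells can be computed in each part separately.

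Given $\kappa$, we define a map $e:O(\kappa)\to I(\kappa)$ by downward induction on the level. It will agree on any two occupied cells within distance $3$, and on any two survivors within distance $6$. For an end, put $e(C)=C$. For a survivor $C$, choose a promoted cell within distance $6$, and let $e(C)$ be the value of $e$ at its parent. If two survivors, possibly equal, are within distance $6$, then any promoted cells chosen for them are within distance $18$. Their parents are within distance $2$ and so have the same value of $e$. Distinct occupied cells within distance $3$ are survivors. Thus $e$ is well defined and has the stated properties.

For an end $F$, let $\Gamma_F=\kappa\cap e^{-1}(F)$. Additivity and upward induction give $O(\Gamma_F)=e^{-1}(F)$ and $I(\Gamma_F)=\{F\}$. So the $\Gamma_F$ are pairwise compatible islands with union $\kappa$.

For the converse, let $\hat O(\Gamma)$ be the set of cells within distance $1$ of $O(\Gamma)$. If $\Gamma$ is an island, all occupied cells below the level of its end are survivors. Hence, by \eqref{eq:cells}, $\hat O(\Gamma)$ is closed under taking parents up to that level. Now let $\Gamma,\Gamma'$ be compatible, with the lower end $F'$ at level $j$. At level $j$, the only occupied cell of $\Gamma'$ is $F'$, which is more than $3$ from $O_j(\Gamma)$. So $\hat O(\Gamma)$ and $\hat O(\Gamma')$ are at distance at least $2$ at level $j$, and more than $10$ apart at all lower levels. Additivity therefore applies at every level to a union of pairwise compatible islands. This proves the second assertion. It also shows that the map $e$ of the union recovers the given islands, which proves uniqueness.

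Let $R(\kappa)$ and $P(\kappa)$ be the sets of survivors and promoted cells. Give each promoted cell a \textbf{partner}, namely the lexicographically first other occupied cell within distance $3$. Partners are distinct survivors and are not promoted. Since $|O|=|I|+|R|$,
\begin{equation}\label{eq:slack}
2|\kappa|-|O|=|I|+\bigl(|R|-2|P|\bigr)+2\bigl(|\kappa|+|P|-|O|\bigr).
\end{equation}
Here $|R|-2|P|$ counts the survivors that are neither promoted nor partners. Also,
\[
|\kappa|+|P|-|O|=\sum_{C\in O}\bigl(1_{C\in\kappa}+\#\{\text{promoted children of }C\}-1\bigr),
\]
and each summand is nonnegative. In particular, $|O(\kappa)|\le2|\kappa|$.

For an island $\Gamma$ with $m$ cells, we thus have $|\hat O(\Gamma)|\le2\cdot3^dm$. Given its end, we can describe $\Gamma$ by going through $\hat O(\Gamma)$ from the top. For each cell we record whether it lies in $\Gamma$ and which of its children lie in $\hat O(\Gamma)$. So we may take $M=\lambda^{2\cdot3^d}$.
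\end{proof}

The next lemma says that exchanges can be recognized and weighted locally. For a cell $F$ of level $k$, let $T^F$ be the set obtained by starting from the cells within distance $1$ of $F$ and following the lists of children in the labels. Let $r_0=r_0(d)$ be a large constant. The \textbf{view} of a cell $C\in T^F$ is the set of cells of $T^F$ within distance $r_0$ of $C$, together with the position of $F$ if $C$ has level $k$. A quantity is \textbf{local at $C$} if it is determined by the view and by the variables drawn in Steps 1--3 at the cells within distance $r_0$ of $C$ and at their children.

\begin{lem}\label{lem:local}
There is a realized exchange $E$ with root $F$ if and only if a local condition holds at every $C\in T^F$. In that case $E$ is unique, $T(E)=T^F$, and
\[
2W_E(y,x)/\rho(E)=\prod_{C\in T^F}\theta_C,
\]
where $\theta_C\in[-1,1]$ is local at $C$.
\end{lem}

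\begin{proof}
Read the four bits from the labels on $T^F$, and regard them as zero elsewhere. This gives sets $\kappa,\kappa'$ and two sets of cells marked as occupied. Whether a marked cell is an end, a survivor, promoted or a partner depends only on marks within a bounded distance, since promotion has $7^d$ rounds.

Each of the following can therefore be checked locally: the marks obey the recursion defining $O_j$; the set $T^F$ consists exactly of the cells within distance $1$ of a marked cell; sites list no children; the conditions of Definition \ref{def:exchange} hold; and the switches are set as in Step 3. No check is needed outside $T^F$, because $T^F$ is closed under taking parents below level $k$ and there is no survivor at level $k$. The recursion has only one solution, so these conditions say exactly that $(\kappa,\kappa')$ is a realized exchange.

Apart from the weights $a_C$, the number $2W_E(y,x)/\rho(E)$ is the product of
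\[
2,\qquad \lambda^{|T(E)|},\qquad 2^{|Y(E)|},\qquad
\prod_{C\in I(\kappa)}p_C^{-1}\prod_{C\in I(\kappa')}p_C^{-1}.
\]
We assign these factors to the elements of the disjoint union $O(\kappa)\sqcup O(\kappa')$. The first $2$ goes to $F$, and each $p_C^{-1}$ goes to its own end. The factor $\lambda$ of a cell of $T(E)$ goes to the first element within distance $1$, in a fixed order. The factor $2$ of a cell of $Y(E)$ goes to the first element within distance $3$. The product $B_u$ received by an element $u$ is local and at most $B$. Hence
\[
\frac{2W_E(y,x)}{\rho(E)}=\prod_{C\in\kappa}\bigl(B^2a_C(y)\bigr)\prod_{C\in\kappa'}\bigl(B^2a_C(x)\bigr)
\prod_u\frac{B_u}{B}\cdot B^{|O(\kappa)|-2|\kappa|}\,B^{|O(\kappa')|-2|\kappa'|}.
\]
Each factor in the three products lies in $[-1,1]$, by \eqref{eq:eps} and Lemma \ref{lem:zero}. By \eqref{eq:slack}, each of the last two exponents is a sum of nonpositive local terms attached to occupied cells. Collecting the factors attached to each cell gives $\theta_C$.
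\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:law}]
Lemma \ref{lem:local} shows that \eqref{eq:accept} is a probability. We fix $\cA$ until the end of the proof.

\emph{Step 1: separation.}
The \textbf{shadow} of a cell $G$ consists of the cells of lower level that are contained in a cell within distance $1$ of $G$. By \eqref{eq:parent}, the cells of $T(E)\cup Y(E)$ below the level of the root lie in the shadow of the root.

Let $E=(\kappa,\kappa')$ have a root of level $k$, and let $G\in\cA\setminus Y(E)$ have level $i\le k$. We claim that
\begin{equation}\label{eq:sep}
\begin{aligned}
&\dist\bigl(G,\ O_i(\kappa)\cup O_i(\kappa')\bigr)>3,\\
&\text{the shadow of $G$ is more than $10$ from $T(E)\cup Y(E)$ at each level.}
\end{aligned}
\end{equation}
Indeed, $G$ is more than $3$ from the survivors by the definition of $Y(E)$. It is more than $3$ from the ends because these are available cells different from $G$. So the cells within distance $1$ of $G$ are at distance at least $2$ from $T_i(E)$. The second claim now follows from \eqref{eq:parent} and \eqref{eq:cells}.

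This has two consequences. First, every island with end $G$ is compatible with every island of $\kappa$ and of $\kappa'$, and its weight does not depend on the sites in $T_0(E)$. Second, if $E'$ is an exchange with root $G$, then
\begin{equation}\label{eq:disjoint}
T(E)\cap T(E')=\emptyset,\qquad Y(E)\cap Y(E')=\emptyset .
\end{equation}

\emph{Step 2: normalization.}
For $\cM\subseteq\cA$, put
\[
N_\cM(x)=\sum_{\kappa:\ I(\kappa)\subseteq\cM}\tilde w(\kappa,x).
\]
We claim that $\E N_\cM=1$. By Lemma \ref{lem:islands}, the sum runs over families of compatible islands. The sites of compatible islands are more than $3$ apart, so their weights are independent under $\pi$. In a nonempty family, take the first end $F$ of lowest level. Fix $F$ and all the other islands. The island with end $F$ may then be chosen arbitrarily, and the sum over it vanishes by Lemma \ref{lem:zero}. Only the empty family remains, which proves the claim.

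\emph{Step 3: removing one cell.}
Call $\cM\subseteq\cA$ \textbf{closed} if it contains all available cells in the shadow of each of its members. Let $\cM$ be closed, and let $F\in\cM$ have maximal level. Then $\cM'=\cM\setminus\{F\}$ is closed. If $E$ is an exchange with root $F$, then $Y(E)\subseteq\cM$, and $\cM\setminus Y(E)$ is closed by \eqref{eq:sep}.

Put $H(x,y)=(N_\cM-N_{\cM'})(x)\,N_{\cM'}(y)$. This is the sum of $\tilde w(\sigma,x)\tilde w(\sigma',y)$ over the pairs of sets with $F\in I(\sigma)\subseteq\cM$ and $I(\sigma')\subseteq\cM'$. In such a pair, select the island with end $F$. Then go down through the levels. At each level, select every island of $\sigma$ or $\sigma'$ whose end is within distance $3$ of a survivor of an island already selected. The selected islands form an exchange $E$ with root $F$, and the others have their ends in $\cM\setminus Y(E)$.

Conversely, take an exchange $E=(\kappa,\kappa')$ with root $F$. Add to each of $\kappa$ and $\kappa'$ an arbitrary compatible family with ends in $\cM\setminus Y(E)$. By Step 1, this gives a pair $(\sigma,\sigma')$ as above. By downward induction, an island of this pair is selected exactly when its end lies in $Y(E)$. So the selection recovers $E$. This bijection gives
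\begin{equation}\label{eq:H}
H(x,y)=\sum_{E\text{ with root }F}W_E(x,y)\,N_{\cM\setminus Y(E)}(x)\,N_{\cM\setminus Y(E)}(y).
\end{equation}

Let $\E_y$ denote expectation over $y\sim\pi$, and define
\[
\Delta_E(x)=\E_y\bigl[W_E(x,y)-W_E(y,x)\bigr].
\]
By Step 2, $\E_yH(x,y)=N_\cM(x)-N_{\cM'}(x)$ and $\E_yH(y,x)=0$. Moreover, $N_{\cM\setminus Y(E)}$ has mean one and does not depend on the sites in $T_0(E)$. Applying \eqref{eq:H} to both expectations and subtracting, we obtain
\begin{equation}\label{eq:rec}
N_\cM=N_{\cM'}+\sum_{E\text{ with root }F}\Delta_E\,N_{\cM\setminus Y(E)} .
\end{equation}

Call a family of exchanges \textbf{admissible} if no member $E'$ has its root in $Y(E)$ for another member $E$. By induction on the size of a closed set, \eqref{eq:rec} shows that $N_\cM$ is the sum of $\prod\Delta_E$ over the admissible families with roots in $\cM$. In particular,
\begin{equation}\label{eq:expansion}
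N_\cA=\sum_{\mathcal F\text{ admissible}}\ \prod_{E\in\mathcal F}\Delta_E .
\end{equation}

\emph{Step 4: the law of the output.}
By \eqref{eq:disjoint}, all members of an admissible family are realized with probability $\prod\rho(E)$. A family that is not admissible is never realized. Indeed, two exchanges with the same root have conflicting codes, and in any other violation a switch would have to be both on and off.

Condition on the labels and switches. The realized exchanges have disjoint sets $T_0(E)$, and so act independently. Write $u_E(x,y)$ for the probability \eqref{eq:accept}. With respect to $\pi$, the output on $T_0(E)$ has density
\[
\E_y\bigl[1-u_E(x,y)+u_E(y,x)\bigr]=1+\Delta_E(x)/\rho(E).
\]
Multiply over the realized exchanges, expand the product, and average over labels and switches. By \eqref{eq:expansion}, the output has density $N_\cA$ given $\cA$.

Finally, ends of the same level are more than $3$ apart, so their availabilities depend on different coins. Hence $I(\kappa)\subseteq\cA$ with probability $\prod_{C\in I(\kappa)}p_C$. Averaging over $\cA$ gives the density
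\[
\sum_\kappa w(\kappa,x)=\prod_C\bigl(1+a_C(x)\bigr).
\]
The factors of positive level are constants, so this probability density is proportional to $\prod_s\psi_s(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Write $\Psi_J=\prod_{s\in J}\psi_s$. Call a nonnegative function $\nu$ on $\mathbf X^S$ \textbf{correct on} $A$ if $\nu/\Pi$ does not depend on $x_A$. We make a point mass correct on $S$ in $2^d$ stages, using local kernels whose row sums are nearly constant.

Let $k>2r$ be a large integer, $h=2r+2k$ and $L_0=2^{d+3}h$. Cut $S$ into blocks by the grid of side $L_0$. Sort the blocks into $2^d$ classes by the parities of their indices, and let $Q_i$ be the union of class $i$. Put
\[
t_i=(2^d-i)h,\qquad A_i=(Q_1\cup\dots\cup Q_i)^{+t_i}.
\]
Let $\nu_0$ be a point mass, which is correct on $A_0=\emptyset$. At stage $i$, write $Q=Q_i$, $t=t_i$, and
\begin{gather*}
D=(Q_1\cup\dots\cup Q_{i-1})^{+t},\qquad \Omega=Q^{+(t+2r)}\setminus D,\\
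J'=Q^{+(t+3r)}\cap D^{+r},\qquad J=J'\cup Q^{+(t+r)},\qquad \Sigma=(J')^{+r}.
\end{gather*}
We obtain $\nu_i$ from $\nu_{i-1}$ by applying two kernels. The first resamples $\Sigma^{+2k}$ from its conditional law under $\Pi$. The second is
\[
G(x,x')=1\{x'=x\text{ off }\Omega\}\,\Psi_J(x')/\Psi_{J'}(x).
\]

Suppose that $\nu_{i-1}$ is correct on $A_{i-1}$. Since $\Sigma^{+2k}\subseteq D^{+h}=A_{i-1}$, the first kernel leaves $\nu_{i-1}$ unchanged. Write $\nu_{i-1}=\Psi_{D^{+r}}\,\phi$, where $\phi$ does not depend on $x_D$. The factors indexed by $D^{+r}\setminus J'$ do not involve $\Omega$. Therefore
\[
\nu_i(x')=\Psi_{J\cup D^{+r}}(x')\sum_{x:\ x=x'\text{ off }\Omega}\phi(x).
\]
The sum does not depend on $x'_{D\cup\Omega}$. Also $A_i\subseteq D\cup\Omega$ and $J\cup D^{+r}=A_i^{+r}$. So $\nu_i$ is correct on $A_i$. It follows that $\nu_{2^d}\propto\Pi$.

Both kernels involve only sites within distance $t+6r+2k\le L_0/2$ of $Q$. Blocks of one class are more than $L_0$ apart. So the composition of the two kernels is a product of kernels on disjoint regions, one for each block. We call these \textbf{gates}.

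Consider one gate, and let $\Sigma$ now denote its own part of the set above. The factors indexed by $J\setminus J'$ involve only $\Omega$. Hence the row sums of its part of $G$ are a positive function $\Phi(x_\Sigma)$. The row sums of the gate are
\[
g(\tau)=\sum_\sigma\Pi(\sigma\mid\tau)\Phi(\sigma),
\]
where $\sigma$ and $\tau$ are configurations on $\Sigma$ and $S\setminus\Sigma^{+2k}$.

Let $\Theta=\Sigma^{+(k+2r)}\setminus\Sigma^{+k}$, and let $\mu_{\sigma\tau}$ be the conditional law of $X_\Theta$ given $\sigma$ and $\tau$. By \eqref{eq:wm} for $\Lambda=\Sigma^{+2k}\setminus\Sigma$, any two of these laws are within total variation distance $\delta=\gamma(2L_0)^de^{-\alpha(k-2r)}$. This tends to $0$ as $k\to\infty$. No factor $\psi_s$ crosses the shell $\Theta$, so $\sigma$ and $\tau$ are conditionally independent given $X_\Theta$. Consequently,
\[
c\,\mu_{\sigma\tau}\,\mu_{\sigma'\tau'}=\mu_{\sigma\tau'}\,\mu_{\sigma'\tau},
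\qquad\text{where}\quad
c=\frac{\Pi(\sigma\mid\tau)\Pi(\sigma'\mid\tau')}{\Pi(\sigma\mid\tau')\Pi(\sigma'\mid\tau)} .
\]
Take square roots and sum over the configurations on $\Theta$. Since $1-\|\mu-\mu'\|_{TV}\le\sum\sqrt{\mu\mu'}\le1$, we get $c\le(1-\delta)^{-2}$. Clearing denominators and summing over $\sigma'$ gives $\Pi(\sigma\mid\tau)\le(1-\delta)^{-2}\Pi(\sigma\mid\tau')$. Thus $\max g\le(1-\delta)^{-2}\min g$.

Divide each gate by its row sums to obtain a stochastic kernel. Represent this kernel by a random table that lists an output for every input, and take the tables of different blocks to be independent. Running through the stages gives a configuration $X$ as a function of the tables. Now reweight the law of the tables by the product of all the row sums $g$, each evaluated at the input that its gate receives. Under the reweighted law, $X$ has law proportional to $\nu_{2^d}$, which is $\Pi$.

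Gates overlap only if their blocks touch. So each $g$ and each $X_s$ depends only on tables within $2^d$ blocks. Group the blocks into cubes of side $L=2^dL_0$, and let $Z$ list the tables in each cube. The product of the factors $g$ in a cube has range $1$, and the ratio of its extreme values is at most $(1-\delta)^{-2\cdot2^{d^2}}$. This is at most $1+\epsilon$ for a large $k$ depending only on $d,r,\gamma,\alpha$. The number of possible tables is bounded in terms of $d,q,L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We run the algorithm of Section \ref{sec:alg} for the field $Z$ of Lemma \ref{lem:reduce}. Throughout, ``bounded'' means bounded in terms of $d,q,r,\gamma,\alpha$.

\emph{Step 1: bounded messages between cells.}
The local information at a cell $C$ takes a bounded number of values. For each value, let $C$ draw an independent sign whose mean is the corresponding $\theta_C$. (Use mean zero for values that do not occur in a realized exchange.) For a possible view $v$, let $\chi_C(v)$ be $0$ if the local condition of Lemma \ref{lem:local} fails, and the appropriate sign otherwise. Accept the root $F$ if
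\begin{equation}\label{eq:signs}
\prod_{C\in T^F}\chi_C(\text{view of }C)=1 .
\end{equation}
This can happen only if $F$ is the root of a realized exchange, and then it has probability \eqref{eq:accept}. By \eqref{eq:disjoint}, different realized exchanges use different signs. So \eqref{eq:signs} implements Step 4 of the algorithm.

A view $v$ of $C$, together with the nearby labels, determines the view $v_{C'}$ of each child $C'$ listed by $C$. Define tables with values in $\{-1,0,1\}$ by
\[
\zeta_C(v)=\chi_C(v)\prod_{C'\text{ listed by }C}\zeta_{C'}(v_{C'}).
\]
They have bounded size and do not depend on the root. The product in \eqref{eq:signs} is a product of entries of $\zeta_C$ over the cells within distance $1$ of $F$.

Add one cell at level $\ell+1$, and attach a \textbf{node} to every cell. A node stores the random data of its cell, the random data of the children, and the tables $\zeta$ of the children. It also records which children are within distance $1$ of an accepted root. A node of level $j+1$ draws its own data. It computes the rest from the nodes of level $j$ whose parents are within a bounded distance $b$ of its cell.

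Step 5 needs only one bit to be passed from each node to each child. A cell lies in $T(E)$ for an accepted $E$ exactly when it is within distance $1$ of an accepted root, or when its parent lies in such a set and lists it.

\emph{Step 2: placing the nodes in the lattice.}
Put the node of a site at that site. Put the node of the cell of level $j\ge1$ and index $z$ at
\[
10^j\bigl(z+(2b+2)\mathbf 1\bigr)+10^{j-1}\mathbf 1,\qquad \mathbf 1=(1,\dots,1).
\]
If a node of index $z'$ reads a node of index $z$ one level below, then $10z'\ge z-(10b+9)\mathbf 1$. Its position is therefore larger in every coordinate. Join the two positions by an increasing lattice path that changes one coordinate at a time. Between levels $j$ and $j+1$, these paths have length $O(10^j)$, so a bounded number of them pass through any lattice point.

Since $d\ge2$, each point of such a path shares a coordinate with one of its endpoints. For $j\ge1$, that coordinate ends in exactly $j-1$ or $j$ decimal zeros. So a lattice point meets paths of at most $2d+1$ values of $j$. In total, it carries a bounded number of nodes and paths.

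Move the whole network by the map $z\mapsto L(z+2\cdot\mathbf 1)$. The values of $Z$ needed for $X_s$ are then produced within a bounded distance of $s$, at points that exceed $s$ in every coordinate. Add decreasing paths from these points to $s$. The network lies in $\{0,\dots,cn-1\}^d$ for a bounded integer $c$. Replace each coordinate $t\ge n$ by $n+\lfloor(t-n)/c\rfloor$. This maps the network into $\hat S$, fixes $S$, keeps monotone paths monotone, and merges at most $c^d$ points into one.

Let $U_s$ contain the data of the nodes at $s$ and the upward messages on the paths through $s$. Let $V_s$ contain the downward bits and the values of $Z$ on the paths through $s$, as well as $X_s$ if $s\in S$. Upward messages travel along increasing paths. All other messages are deterministic and travel along decreasing paths. This is a two-sweep scheme with a bounded number of states. By Proposition \ref{prop:law} and Lemma \ref{lem:reduce}, its output has law $\Pi$.
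\end{proof}

\end{document}
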